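\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\mA}{\bm{A}}\newcommand{\mB}{\bm{B}}\newcommand{\mC}{\bm{C}}
\newcommand{\mG}{\bm{G}}\newcommand{\mH}{\bm{H}}\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\bm{M}}\newcommand{\mP}{\bm{P}}\newcommand{\mQ}{\bm{Q}}
\newcommand{\mV}{\bm{V}}\newcommand{\mX}{\bm{X}}\newcommand{\mY}{\bm{Y}}
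\newcommand{\mDel}{\bm{\Delta}}\newcommand{\ve}{\bm{e}}
\newcommand{\ol}{\overline}\newcommand{\ul}{\underline}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}

\title{The Price of Balancing: Sharp Local Rates for the\\
Factorization Approach to Tensor Train Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The factorization approach recovers an order-$N$ tensor of low tensor train
(TT) rank by running a gradient method on its $N$ factors. The factors are not
unique, and the speed of the method depends on how this ambiguity is resolved.
Qin, Wakin and Zhu impose left-orthogonality and prove local convergence with
contraction factor $1-\Omega(1/(N^2r\kappa^2))$, where $r$ is the TT rank and
$\kappa$ is the condition number of the target. They leave open whether the
constraints can be avoided as in matrix recovery, where it suffices to keep the
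factors balanced. We determine how far their rate can be improved, and what
balancing costs, by computing the worst-case Hessian condition number $\cK$
that governs the local rate. For their algorithm it is exactly $N\kappa^2$. For
gradient descent at the best possible factorization it is exactly
$N\kappa^{2-2/N}$. Balancing attains this optimum for matrices, but fails badly
for tensors. A tensor with four nonzero entries, $r=3$ and $\kappa=\sqrt2$ has
$\cK\ge 2^{N-1}$ at its balanced factorization, and balanced gradient flow can
approach it sublinearly for an exponentially long time. At larger ranks the
loss is superexponential. Our main result is the two-sided estimate
\[
\log\cK\ \asymp\ \log\kappa+N\sqrt{\log r\cdot\log\min\{r,\kappa\}}
\]
for the worst balanced factorization, valid for $N,r,\kappa\ge3$ and
$r\le\kappa^{N^2}$. The lower bounds on $\cK$ allow a separate step size for
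each factor, a balancing regularizer of any weight, and any sensing operator
with the restricted isometry property.
\end{abstract}

\section{Introduction}

The tensor train (TT) format \citep{Oseledets11}, known in physics as the
matrix product state \citep{Schollwock11}, is a standard way to store a tensor
whose order is too high for its entries to be listed. It writes
$\cX\in\R^{d_1\times\cdots\times d_N}$ as
\begin{equation}\label{eq:tt}
\cX(s_1,\dots,s_N)=\mX_1(s_1)\mX_2(s_2)\cdots\mX_N(s_N),
\qquad \mX_i(s_i)\in\R^{r_{i-1}\times r_i},
\end{equation}
with $r_0=r_N=1$. We abbreviate this as $\cX=[\mX_1,\dots,\mX_N]$. The
\emph{factorization approach} estimates a target $\cX^\star$ by applying a
gradient method to the factors $\mX_i$. Any such method must deal with the fact
that, for invertible matrices $\mB_i$ with $\mB_0=\mB_N=1$, the factors
\begin{equation}\label{eq:gauge}
\widetilde\mX_i(s)=\mB_{i-1}^{-1}\mX_i(s)\mB_i
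\end{equation}
represent the same tensor.

\citet{QWZ24} resolve the ambiguity by constraining the first $N-1$ factors to
Stiefel manifolds. They prove that Riemannian gradient descent (RGD) contracts
the error locally by a factor $1-\Omega(1/(N^2\ol r\kappa^2))$ per iteration,
where $\ol r=\max_ir_i$ and $\kappa$ is the condition number of $\cX^\star$.
Their later work \citep{QWZ25} treats other formats and weakens the assumptions
on the measurements, again with rates polynomial in $N$.

For matrices, the usual remedy is different: the two factors are kept
\emph{balanced}, so that their Gram matrices agree. Balance can be enforced by
a regularizer \citep{Tu16}, or inherited from the initialization
\citep{Du18,Ma21}, and it has recently been used to accelerate low-rank
adaptation \citep{Castin26}. It is natural for longer products as well, because
gradient flow conserves the imbalance between adjacent factors
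\citep{Arora18,Furman26}. \citet{QWZ24} mention balancing consecutive TT
factors as an alternative that would be intricate to analyze. In their outlook,
they ask for a justification of unconstrained gradient descent (GD) in the
spirit of the matrix results.

\paragraph{Challenges:}
Balance is a condition on neighboring factors, whereas the curvature of the
loss depends on the product of all factors on one side of a given position. For
a matrix these are the same thing. For a tensor, the balance equations form a
coupled nonlinear system whose solution cannot be read off from the singular
values. A lower bound therefore requires a tensor whose singular values are all
comparable while its balanced partial products drift apart. A matching upper
bound must control this drift for matrices that do not commute.

\paragraph{Our contributions:}
The best local contraction factor of a gradient method is $1-2/(1+\cK)$, where
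$\cK$ is a Hessian condition number defined in Section~\ref{sec:rate}. We find
its worst-case size for three ways of choosing the factors.
\begin{itemize}
\item For the RGD of \citet{QWZ24}, it is exactly $N\kappa^2$
(Theorem~\ref{thm:rgd}). Thus their rate can be improved locally by a factor of
order $N\ol r$, and by no more. For GD at the best factorization it is exactly
$N\kappa^{2-2/N}$ (Theorem~\ref{thm:best}), so left-orthogonality is within a
factor $\kappa^{2/N}$ of optimal.
\item Balancing is exponentially worse, already at rank three and
$\kappa=\sqrt2$. The same is true of approximate balancing, and hence of every
solution reached by gradient flow from a small initialization
(Theorem~\ref{thm:three}). The slowdown is visible at ordinary accuracies: the
squared error can decay as slowly as $1/(Nt)$ until it is exponentially small
(Theorem~\ref{thm:flow}).
\item Our main result, Theorem~\ref{thm:main}, determines the worst-case value
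of $\log\cK$ for balanced factors up to an absolute constant. For fixed
$\kappa$ it gives $\cK=\exp(\Theta(N\sqrt{\log r}))$.
\end{itemize}
To our knowledge, these are the first superpolynomial lower bounds for local
convergence to a well-conditioned TT target with correctly specified ranks.

\paragraph{Paper organization}
Section~\ref{sec:prelim} defines balanced factorizations and local rates.
Section~\ref{sec:warm} treats the left-orthogonal and the optimal
factorizations, and Section~\ref{sec:bal} treats the balanced one.
Section~\ref{sec:concl} discusses the scope of the results. Complete proofs are
in the appendices.

\paragraph{Notations}
Tensors and operators are calligraphic, while matrices, vectors and TT factors
are bold. The spectral, Frobenius and nuclear norms are $\|\cdot\|$,
$\|\cdot\|_F$ and $\|\cdot\|_*$, and $\cond(\mA)=\|\mA\|\|\mA^{-1}\|$. The
$\ve_s$ are standard basis vectors, $[N]=\{1,\dots,N\}$, and $\preceq$ is the
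semidefinite order. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide
absolute constants only.

\section{Preliminaries of Tensor Train Factorizations and Local Rates}
\label{sec:prelim}

\subsection{Tensor Train Factorizations}

The unfolding $\cX^{\langle i\rangle}$ is the matrix with rows indexed by
$(s_1,\dots,s_i)$ and columns by $(s_{i+1},\dots,s_N)$. The ranks of the $N-1$
unfoldings are the TT ranks. Let $\ol\sigma$ and $\ul\sigma$ be the largest and
smallest nonzero singular values among all unfoldings, and put
$\kappa(\cX)=\ol\sigma/\ul\sigma$. Throughout, tensors are nonzero and a
\emph{factorization} means one whose sizes $r_i$ equal the TT ranks. Any two
factorizations of a tensor are related by \eqref{eq:gauge} \citep{Holtz12}.

Multiplying out the factors on each side of position $i$ gives
$\cX^{\langle i\rangle}=\mX^{\le i}\mX^{\ge i+1}$. The Gram matrices
$\mG_i=(\mX^{\le i})^\top\mX^{\le i}$ and
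$\mH_i=\mX^{\ge i+1}(\mX^{\ge i+1})^\top$ are positive definite. With
$\mG_0=\mH_N=1$, they obey
\begin{equation}\label{eq:gram}
\mG_i=\sum_s\mX_i(s)^\top\mG_{i-1}\mX_i(s),\qquad
\mH_{i-1}=\sum_s\mX_i(s)\mH_i\mX_i(s)^\top .
\end{equation}
In particular,
\begin{equation}\label{eq:crude}
\|\mG_i\|\le\prod_{j\le i}\|\mX_j\|_F^2,\qquad
\|\mH_i\|\le\prod_{j>i}\|\mX_j\|_F^2 .
\end{equation}
For $i\in[N-1]$, the eigenvalues of $\mC_i=\mH_i^{1/2}\mG_i\mH_i^{1/2}$ are the
squared nonzero singular values of $\cX^{\langle i\rangle}$. If $\ul\sigma=1$
and $\ol\sigma\le\kappa$, then $\mI\preceq\mC_i\preceq\kappa^2\mI$, and so
\begin{equation}\label{eq:dual}
\|\mG_i^{-1}\|\le\|\mH_i\|\le\kappa^2\|\mG_i^{-1}\|,\qquad
\|\mH_i^{-1}\|\le\|\mG_i\|\le\kappa^2\|\mH_i^{-1}\| .
\end{equation}

\paragraph{Left-orthogonal and balanced forms}
Let $L(\mX_i)$ stack the slices $\mX_i(s)$ vertically, and let $R(\mX_i)$ stack
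them horizontally. The factors are \emph{left-orthogonal} if
$L(\mX_i)^\top L(\mX_i)=\mI$ for $i<N$, which gives $\mG_i=\mI$ for $i<N$. They
are \emph{balanced} if all the matrices
\[
\mDel_i=L(\mX_i)^\top L(\mX_i)-R(\mX_{i+1})R(\mX_{i+1})^\top,\qquad i\in[N-1],
\]
vanish. Taking traces shows that balanced factors have equal Frobenius norms.
The next lemma is an instance of the theory of \citet{KempfNess79}, whose use
for tensor networks is developed by \citet{Acuaviva23} and \citet{Furman26}.

\begin{lemma}\label{lem:bal}
Every tensor has a balanced factorization. If $\{\mX_i\}$ is any factorization
and $\{\widetilde\mX_i\}$ is given by \eqref{eq:gauge}, then
\begin{equation}\label{eq:convex}
\sum_{i=1}^N\|\widetilde\mX_i\|_F^2\ \ge\ \sum_{i=1}^N\|\mX_i\|_F^2
+\sum_{i=1}^{N-1}\big\langle\mDel_i,\log(\mB_i\mB_i^\top)\big\rangle ,
\end{equation}
with equality only if every $\mB_i$ is orthogonal. Hence the balanced
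factorization minimizes $\sum_i\|\mX_i\|_F^2$ and is unique up to orthogonal
$\mB_i$.
\end{lemma}

\subsection{Local Rates}\label{sec:rate}

Our basic objective is the factorization loss
$f=\frac12\|[\mX_1,\dots,\mX_N]-\cX^\star\|_F^2$. It is a special case of the
regularized sensing loss
\begin{equation}\label{eq:F}
F=\frac1{2m}\big\|\cA([\mX_1,\dots,\mX_N])-\cA(\cX^\star)\big\|_2^2
+\gamma\sum_{i=1}^{N-1}\|\mDel_i\|_F^2,\qquad\gamma\ge0 .
\end{equation}
Here $\cA$ is a linear map into $\R^m$ with the restricted isometry property
(RIP) of order $2\ol r$ \citep{Rauhut17}: for some $\delta<1$ and all $\cZ$ of
TT ranks at most $2\ol r$,
\[
(1-\delta)\|\cZ\|_F^2\le\tfrac1m\|\cA(\cZ)\|_2^2\le(1+\delta)\|\cZ\|_F^2 .
\]

GD updates all factors simultaneously by
$\mX_i\leftarrow\mX_i-\mu_i\nabla_{\mX_i}F$, with fixed step sizes $\mu_i>0$.
RGD takes $\gamma=0$ and works with left-orthogonal factors. For $i<N$, it
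projects the gradient onto the tangent space of the Stiefel manifold at
$L(\mX_i)$ and follows the step by the polar retraction. \citet{QWZ24} use the
step sizes
\begin{equation}\label{eq:steps}
\mu_1=\dots=\mu_{N-1}=\mu/\ol\sigma^2,\qquad\mu_N=\mu .
\end{equation}

Fix a factorization of $\cX^\star$ at which $F=0$. We call $\eta\in(0,1)$ a
\emph{local rate} if, for some $C<\infty$, every start in some neighborhood of
it satisfies $F^{(t)}\le C(1-\eta)^{2t}F^{(0)}$ for all $t$. Both $C$ and the
neighborhood may depend on the instance. A bound on local rates therefore
limits every uniform local convergence theorem, however small its radius.

Let $\cD$ multiply the $i$th factor by $\mu_i$. Let $\nu_{\max}$ and
$\nu_{\min}$ be the largest and the smallest \emph{positive} eigenvalue of
$\cD^{1/2}\,\nabla^2F\,\cD^{1/2}$, where for RGD the Hessian is restricted to
the tangent space of the constraints. The \emph{local condition number} is
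\[
\cK=\nu_{\max}/\nu_{\min}.
\]
Its connection with the rate is standard.

\begin{lemma}\label{lem:rate}
Every local rate is at most $\eta^\star=\min\{\nu_{\min},2-\nu_{\max}\}$. If
$\gamma=0$, every $\eta\in(0,\eta^\star)$ is a local rate. The maximum of
$\eta^\star$ over common rescalings of the step sizes is $2/(1+\cK)$.
\end{lemma}

Until Section~\ref{sec:sensing} we take $F=f$. We say that mode $i$ has a
\emph{zero slice} if, for some $s$, all entries of $\cX^\star$ with $s_i=s$
vanish. This is a mild condition: after an orthogonal change of basis, it holds
whenever $d_i>r_{i-1}r_i$.

\begin{lemma}\label{lem:spec}
Put $\ol\nu_i=\mu_i\|\mG_{i-1}\|\|\mH_i\|$ and
$\ul\nu_i=\mu_i\lambda_{\min}(\mG_{i-1})\lambda_{\min}(\mH_i)$. For both GD and
RGD,
\[
\nu_{\max}\le\sum_{i=1}^N\ol\nu_i,\qquad\nu_{\min}\ge\min_{i\in[N]}\ul\nu_i,
\]
and $\nu_{\min}\le\ul\nu_i$ whenever mode $i$ has a zero slice. For GD we also
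have $\nu_{\max}\ge\max_i\ol\nu_i$, so a zero slice in mode $i$ implies
\begin{equation}\label{eq:key}
\cK\ge\cond(\mG_{i-1})\cond(\mH_i)\qquad\text{for all step sizes.}
\end{equation}
\end{lemma}
The three lemmas are proved in Appendix~\ref{app:tools}.

\section{Warm-up: Left-orthogonal and Optimal Factorizations}\label{sec:warm}

We begin with the two benchmarks against which balancing will be measured.

\begin{theorem}\label{thm:rgd}
For every target, RGD with the step sizes \eqref{eq:steps} has
$\cK\le N\kappa^2(\cX^\star)$. For every $N\ge2$ and $\kappa\ge1$, equality
holds for some target with TT ranks $3$ and condition number $\kappa$. On that
target, RGD has $\cK\ge(N-1)\kappa^2+1$ for all step sizes.
\end{theorem}

Thus the local rate of order $1/(N^2\ol r\kappa^2)$ of \citet{QWZ24} improves
to $1/(N\kappa^2)$, and this order is optimal. Their theorem also supplies an
explicit radius of convergence, which ours does not. The next result shows that
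no other choice of factors does much better.

\begin{theorem}\label{thm:best}
Every target has a factorization at which GD with equal step sizes has
$\cK\le N\kappa(\cX^\star)^{2-2/N}$. Conversely, let $N\ge2$, $\kappa\ge1$ and
$\cX^\star=\kappa\,\ve_1^{\otimes N}+\ve_2^{\otimes N}\in(\R^3)^{\otimes N}$.
Then GD has $\cK\ge N\kappa^{2-2/N}$ at every factorization of $\cX^\star$ and
for all step sizes.
\end{theorem}

\paragraph{Proof sketch}
The target fixes the spectrum of $\mG_i\mH_i$, so a factorization can only
decide how its spread is divided between $\mG_i$ and $\mH_i$. The
left-orthogonal form assigns all of it to $\mH_i$. The optimal form assigns the
fraction $i/N$ to $\mG_i$, on a logarithmic scale. The factor $N$ comes from a
direction in which all $N$ factors move the tensor at once. This direction is a
rescaling for GD and a rotation for RGD. Details are in
Appendix~\ref{app:warm}.

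\paragraph{Special case: Matrix factorization}
For $N=2$, the optimal form has $\mG_1=\mH_1$, which is exactly the balance
condition. Theorem~\ref{thm:best} then gives the familiar linear dependence on
$\kappa$ \citep{Tu16,Ma21}, compared with $2\kappa^2$ for RGD. The matrix case
therefore suggests that balancing is the better of the two choices.

\section{Balanced Tensor-train Factorization}\label{sec:bal}

Orthogonal $\mB_i$ act isometrically on the factors. By Lemma~\ref{lem:bal},
$\cK$ is therefore the same at all balanced factorizations of a tensor.

\subsection{Exponential Slowdown at Rank Three}

Let $N\ge3$, $n=\lfloor(N-1)/2\rfloor$ and $n'=N-1-n$. For an integer $K\ge2$,
index every mode by $\{0,\dots,K\}$ and define
\begin{equation}\label{eq:XK}
\cX_K=\sum_{b=1}^K\Big(\ve_0^{\otimes n}\otimes\ve_b\otimes\ve_b^{\otimes n'}
+\ve_b^{\otimes n}\otimes\ve_b\otimes\ve_0^{\otimes n'}\Big).
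\end{equation}
The first group of terms splits into $K$ branches at the middle of the train,
and the second group merges there.

\begin{theorem}\label{thm:three}
The tensor $\cX_K$ has TT ranks $K+1$, with $\ul\sigma=1$ and $\kappa=\sqrt K$.
The following hold for GD with any step sizes.
\begin{enumerate}
\item[(i)] At its balanced factorization, $\cK\ge K^{N-1-1/N}$. For odd $N$,
$\cK\ge K^{N-1}=\kappa^{2(N-1)}$.
\item[(ii)] If $K=2$ and $N\ge51$ is odd, then $\cK\ge1.04^{N-1}$ at every
factorization with $\sum_i\|\mDel_i\|_*\le0.01$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:three}. For comparison, RGD has $\cK\le2N$ on
$\cX_2$. Since $f$ is invariant under \eqref{eq:gauge}, the gradient flow
$\dot\mX_i=-\nabla_{\mX_i}f$ conserves every $\mDel_i$. Also
$\|\mDel_i\|_*\le\|\mX_i\|_F^2+\|\mX_{i+1}\|_F^2$. Part (ii) therefore applies
to every factorization of $\cX_2$ to which the flow converges from a start with
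$\sum_i\|\mX_i\|_F^2\le0.005$.

A local rate describes only the last phase of convergence. One might hope that
the slow phase begins after the error has become negligible. The following
result, proved in Appendix~\ref{app:flow}, rules this out.

\begin{theorem}\label{thm:flow}
Let $N\ge3$ be odd, $\cX^\star=\cX_2$ and $\rho>0$. There are balanced factors
of ranks $3$, with $\|\cX(0)-\cX^\star\|_F=\rho$, from which the gradient flow
of $f$ satisfies
\[
\|\cX(t)-\cX^\star\|_F^2\ \ge\ \frac1{\rho^{-2}+10Nt}
\]
for as long as the right-hand side exceeds $2\cdot0.9^N$.
\end{theorem}

Reaching an error $\varepsilon\le\rho/2$ in this range takes time
$\Omega(1/(N\varepsilon^2))$. In contrast, if $\rho\le c/N^2$ for a small
constant $c$, the guarantee of \citet{QWZ24} shows that RGD needs
$O(N^2\log(1/\varepsilon))$ iterations from the same initial tensor.

\subsection{Worst-case Growth in the Order, Rank and Condition Number}

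Let $\cK_{\rm bal}(N,r,\kappa)$ be the supremum, over all order-$N$ tensors
with TT ranks at most $r$ and condition number at most $\kappa$, of
$\inf_{\mu_1,\dots,\mu_N}\cK$ for GD at the balanced factorization. The mode
sizes are unrestricted. Theorem~\ref{thm:three} suggests that each factor costs
a fixed power of $\kappa$, for a total of $\kappa^{O(N)}$. This is false when
the rank is large.

\begin{theorem}\label{thm:main}
For all integers $N,r\ge3$ and all $\kappa\ge3$ with $r\le\kappa^{N^2}$,
\[
\log\cK_{\rm bal}(N,r,\kappa)\ \asymp\
\log\kappa+N\sqrt{\log r\cdot\log\min\{r,\kappa\}} .
\]
The upper bound holds with equal step sizes.
\end{theorem}

For example, $\kappa=3$ and $r=N$ give
$\cK_{\rm bal}=\exp(\Theta(N\sqrt{\log N}))$, whereas RGD has $\cK\le9N$. We
have not optimized the constants. The lower and upper bounds are proved in
Appendices~\ref{app:lower} and \ref{app:upper}. They rest on the following
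construction and the following pair of trace inequalities.

\begin{proposition}\label{prop:tree}
Let $K\ge2$, $\tau\ge48$, $N\ge2\tau$ and $D\ge16N^2/\tau^2$ be integers. There
is an order-$N$ tensor with TT ranks at most $K^{D+3}$, condition number at
most $K+1$ and a zero slice in every mode, whose balanced factorization
satisfies $\max_i\cond(\mG_i)\ge K^{N^2/(200\tau)}$.
\end{proposition}

\begin{lemma}\label{lem:moments}
Let $\{\mX_i\}$ be a balanced factorization of a tensor with $\ul\sigma=1$ and
$\ol\sigma\le\kappa$. For $\theta\in(0,1]$ and $i\in[N]$, put
\[
\mM_i=L(\mX_i)^\top L(\mX_i),\qquad
a_i=\tr(\mG_i\mH_i^{1-\theta}),\qquad b_i=\tr(\mM_i\mH_i^{-\theta}).
\]
Then, for $i\in[N-1]$,
\begin{equation}\label{eq:moments}
a_{i+1}\le a_i\,(\kappa^2b_i/a_i)^\theta,\qquad
b_{i+1}\ge b_i\,(b_i/a_i)^\theta .
\end{equation}
\end{lemma}

\paragraph{Proof sketch}
The tensor in Proposition~\ref{prop:tree} lists the trajectories of a random
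walk on a $K$-ary tree of depth $D$, with each move spread over about $\tau$
modes. For such a tensor, balance means that the squared entries of the factors
form a flow. Every node other than a leaf has more outgoing than incoming arcs,
so the flow per arc thins out there. This makes the logarithms of the entries
of $\mG_i$ behave like concave functions of $i$, with curvature of order
$(\log K)/\tau$ and height of order $N^2(\log K)/\tau$. The leaves have the
opposite effect. A maximum principle shows that a depth of order $(N/\tau)^2$
shields the root from them.

For the upper bound, dividing the two inequalities in \eqref{eq:moments} shows
that $b_i/a_i$ falls by at most a factor $\kappa^{2\theta}$ per step. This
ratio is at most $1$ at $i=N$, which bounds it everywhere and hence bounds the
growth of $a_i$. For $r\ge\kappa$, the outcome is
\[
\log\|\mH_i^{-1}\|\lesssim\theta^{-1}\log r+\theta N^2\log\kappa,
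\]
and optimizing over $\theta$ produces the square root.

\subsection{Extension to Regularization and Sensing}\label{sec:sensing}

Neither a regularizer nor a sensing operator changes these conclusions.

\begin{corollary}\label{cor:sensing}
Consider the objective \eqref{eq:F}, and put $\chi=(1+\delta)/(1-\delta)$. If
$\gamma=0$, the local condition number of GD or RGD is within a factor $\chi$
of its value for $f$. For every $\gamma\ge0$, the lower bounds on $\cK$ in
Theorems~\ref{thm:best}, \ref{thm:three}(i) and \ref{thm:main} hold at balanced
factorizations after division by $\chi$. In particular, for odd $N$, every
local rate of GD at a balanced factorization of $\cX_2$ satisfies
\[
\eta\le\chi\,2^{2-N},
\]
whatever the step sizes and the weight $\gamma$.
\end{corollary}

The proof is in Appendix~\ref{app:sensing}. Adding the regularizer to $f$ also
leaves Theorem~\ref{thm:flow} unchanged, because its gradient vanishes along a
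balanced trajectory.

\paragraph{Comparison with earlier results on stability and landscapes}
It is known that a well-behaved tensor can have unstable TT representations
\citep{Bachmayr20}. \citet{Zhang20} bound the resulting error amplification by
the norms of the environments, which correspond to our $\ol\nu_i$, and quantify
the benefit of canonical forms. Bad representations are easy to produce through
\eqref{eq:gauge}. Our results concern the one representation that gradient
dynamics and balancing regularizers select. \citet{Furman26} prove a
benign-landscape theorem for tree tensor networks at precisely these
minimum-norm points. We show that such points can be superexponentially
ill-conditioned even when they are global minima. \citet{Shamir19} proves that
randomly initialized GD takes time exponential in the depth of a scalar linear
network. That obstruction arises far from the solution, whereas ours persists
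arbitrarily close to it.

\section{Conclusion and Outlook}\label{sec:concl}

The worst-case local condition number of the factorization approach is
$N\kappa^{2-2/N}$ for the best factors and $N\kappa^2$ for left-orthogonal
factors. For balanced factors and fixed $\kappa$, it is
$\exp(\Theta(N\sqrt{\log r}))$. The choice made by \citet{QWZ24} is thus nearly
optimal, and the matrix guarantees based on balance have no TT analogue with a
rate polynomial in $N$, $r$ and $\kappa$.

\paragraph{Gradient descent without constraints}
Our results do not say that unconstrained GD is always slow. By
Lemmas~\ref{lem:rate} and \ref{lem:spec}, it attains the local rate
$1/(N\kappa^2)$ near a left-orthogonal factorization. Locally, then, the
constraints can be dropped if the initial factors are left-orthogonal, but they
cannot be replaced by balance. Our lower bounds do not cover preconditioned
methods or adaptive step sizes. Nor do they exclude that an unstable step size
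drives unregularized GD from the balanced set to a better factorization.

\paragraph{Typical targets}
All our lower bounds are worst-case statements. It remains open which natural
classes of targets have polynomially conditioned balanced factorizations, and
what the sharp constant in Theorem~\ref{thm:main} is.

\appendix

\section{Technical tools used in the proofs}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:bal}]
The factorizations of a tensor form a nonempty closed set, so
$\sum_i\|\mX_i\|_F^2$ attains a minimum on it. Its derivative along
$\mB_i=e^{t\bm S}$, for symmetric $\bm S$, is $2\langle\mDel_i,\bm S\rangle$.
Hence a minimizer is balanced.

Let $\mP_i=\mB_i\mB_i^\top$. Write $\mX_i(s)$ in orthonormal eigenbases of
$\mP_{i-1}$ and $\mP_i$, with eigenvalues $e^{\phi_u}$ and $e^{\phi_v}$
respectively, and set $w_{uv}=\sum_s\mX_i(s)(u,v)^2$. Then
\begin{align*}
\|\widetilde\mX_i\|_F^2&=\sum_{u,v}w_{uv}e^{\phi_v-\phi_u}
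\ge\sum_{u,v}w_{uv}(1+\phi_v-\phi_u)\\
&=\|\mX_i\|_F^2+\langle L(\mX_i)^\top L(\mX_i),\log\mP_i\rangle
-\langle R(\mX_i)R(\mX_i)^\top,\log\mP_{i-1}\rangle .
\end{align*}
Summing over $i$ gives \eqref{eq:convex}. Equality forces $\phi_v=\phi_u$
whenever $w_{uv}>0$. Every $v$ has such a $u$, because $L(\mX_i)$ has full
column rank. Induction from $\mP_0=1$ then gives $\mP_i=\mI$.
\end{proof}

\paragraph{The Jacobian}
Let $\cJ_i(\mY)=[\mX_1,\dots,\mX_{i-1},\mY,\mX_{i+1},\dots,\mX_N]$ and
$\cJ(\mY_1,\dots,\mY_N)=\sum_i\cJ_i(\mY_i)$. At a factorization of $\cX^\star$
we have $\nabla^2f=\cJ^*\cJ$, and
\begin{equation}\label{eq:block}
(\cJ_i^*\cJ_i\mY)(s)=\mG_{i-1}\mY(s)\mH_i .
\end{equation}
For RGD, $\cJ_i$ is understood to be restricted to the Stiefel tangent space
when $i<N$. In both cases, the numbers $\nu_{\max}$ and $\nu_{\min}$ for $f$
are the extreme positive eigenvalues of
$\cJ\cD\cJ^*=\sum_i\mu_i\cJ_i\cJ_i^*$.

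We recall the standard description of the range of $\cJ$ \citep{Holtz12}. Let
$U_i$ and $V_i$ be the column and row spaces of the $i$th unfolding of
$\cX^\star$, with $U_0=V_N=\R$. The unrestricted $\cJ_i$ has range
$\mathbb S_i=U_{i-1}\otimes\R^{d_i}\otimes V_i$. Put
\[
\mathbb T_i=\big((U_{i-1}\otimes\R^{d_i})\cap U_i^\perp\big)\otimes V_i
\quad(i<N),\qquad\mathbb T_N=\mathbb S_N .
\]
For $i<N$ we have $\mathbb S_i=\mathbb T_i\oplus(U_i\otimes V_i)$ and
$U_i\otimes V_i\subseteq\mathbb S_{i+1}$. Also $\mathbb T_i\perp\mathbb S_j$
for $j>i$. Thus $\mathbb T=\sum_i\mathbb S_i$ is the orthogonal sum of the
$\mathbb T_i$. It is the tangent space at $\cX^\star$ of the embedded manifold
of tensors with the same TT ranks, and its elements have TT ranks at most
$2\ol r$.

\begin{proof}[Proof of Lemma~\ref{lem:spec}]
By \eqref{eq:block}, $\mu_i\|\cJ_i\|^2\le\ol\nu_i$, with equality for GD. This
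gives both bounds on $\nu_{\max}$.

Let $\cP_i$ be the orthogonal projection onto $\mathbb T_i$. For GD,
\eqref{eq:block} and $\mathbb T_i\subseteq\mathbb S_i$ give
$\mu_i\cJ_i\cJ_i^*\succeq\ul\nu_i\cP_i$. For RGD and $i<N$, left-orthogonality
gives
\[
(\mX^{\le i})^\top\cJ_i(\mY)^{\langle i\rangle}
=L(\mX_i)^\top L(\mY)\,\mX^{\ge i+1}.
\]
So $\cJ_i$ maps the subspace $\{\mY:L(\mX_i)^\top L(\mY)=0\}$ onto
$\mathbb T_i$. This subspace is tangent to the Stiefel manifold, and
restricting $\cJ_i$ to it yields the same inequality. Summing over $i$ shows
that $\cJ$ has range $\mathbb T$ and that $\nu_{\min}\ge\min_i\ul\nu_i$.

Suppose that mode $i$ has a zero slice at $s$. Then
$\mX^{\le i-1}\mX_i(s)\mX^{\ge i+1}=0$, so $\mX_i(s)=0$. Hence $\cJ$ maps
perturbations of this slice to tensors supported on $\{s_i=s\}$, and
perturbations of all other slices to tensors supported on $\{s_i\ne s\}$. The
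perturbations of this slice therefore form an invariant subspace of
$\cD^{1/2}\cJ^*\cJ\cD^{1/2}$. They are admissible for RGD as well. By
\eqref{eq:block}, the operator acts on them as
$\mY\mapsto\mu_i\mG_{i-1}\mY\mH_i$, which has the eigenvalue $\ul\nu_i>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
The given factorization is a fixed point of the iteration, with differential
$\cI-\cD\nabla^2F$ on the tangent space. Take an eigenvector of $\cD\nabla^2F$
with eigenvalue $\nu>0$, and let the start approach the fixed point along a
feasible curve tangent to it. The Hessian form is positive on this vector, so
$F^{(t)}/F^{(0)}\to(1-\nu)^{2t}$ for each fixed $t$. A local rate must therefore
satisfy $(1-\nu)^{2t}\le C(1-\eta)^{2t}$ for all $t$. This gives
$\eta\le\nu\le2-\eta$.

For the converse, let $\gamma=0$, $\cS=\frac1m\cA^*\cA$ and
$\cE^{(t)}=\cX^{(t)}-\cX^\star$. As the factors approach the fixed point,
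\[
\cE^{(t+1)}=(\cI-\cJ\cD\cJ^*\cS)\,\cE^{(t)}+o(\|\cE^{(t)}\|_F),
\]
and $\cE^{(t)}$ is within $o(\|\cE^{(t)}\|_F)$ of the tangent space
$\mathbb T$. By the RIP, $\langle\cdot,\cS\,\cdot\rangle$ is an inner product
on $\mathbb T$. The operator $\cJ\cD\cJ^*\cS$ is self-adjoint on $\mathbb T$
for this inner product, with spectrum in $[\nu_{\min},\nu_{\max}]$. For
$\eta<\eta^\star$, it follows that $F^{(t+1)}\le(1-\eta)^2F^{(t)}$ throughout
some neighborhood. Each step moves the factors by $O(\sqrt{F^{(t)}})$, and these
lengths sum geometrically. Iterates that start close enough thus remain in the
neighborhood.

Finally, a common rescaling maximizes $\eta^\star$ when
$\nu_{\min}+\nu_{\max}=2$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:rgd} and \ref{thm:best} in the Warm-up}
\label{app:warm}

\begin{proof}[Proof of Theorem~\ref{thm:rgd}]
In left-orthogonal form, $\mG_i=\mI$ and
$\ul\sigma^2\mI\preceq\mH_i\preceq\ol\sigma^2\mI$ for $i\in[N-1]$. With
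\eqref{eq:steps}, this gives $\ol\nu_i\le\mu$ and $\ul\nu_i\ge\mu/\kappa^2$ for
all $i$. Lemma~\ref{lem:spec} yields $\cK\le N\kappa^2$.

For the example, take all mode sizes equal to $4$, and let the fourth slice of
every factor be zero. Put $\bm\Lambda=\diag(\kappa,\kappa,1)$ and
$\bm\Omega=\ve_2\ve_1^\top-\ve_1\ve_2^\top\in\R^{3\times3}$. For $s\le3$, let
$\mX_1(s)=\ve_s^\top$ and $\mX_N(s)=\bm\Lambda\ve_s$. For $1<i<N$, let
\[
\mX_i(1)=\tfrac1{\sqrt2}\diag(1,1,0),\qquad
\mX_i(2)=\tfrac1{\sqrt2}\bm\Omega,\qquad\mX_i(3)=\diag(0,0,1).
\]
By \eqref{eq:gram}, $\mG_i=\mI$ and $\mH_i=\bm\Lambda^2$ for $i\in[N-1]$. The
factors are thus left-orthogonal, and the tensor has condition number $\kappa$.
The zero slices give $\nu_{\min}\le\min_i\mu_i$.

The matrix $\bm\Omega$ commutes with all interior slices. Inserting it between
any two adjacent factors therefore produces the same tensor $\cZ$, and
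$\|\cZ\|_F^2=2\kappa^2$. For $i<N$, the perturbation
$\mY_i(s)=\mX_i(s)\bm\Omega$ is tangent to the Stiefel manifold and has
$\|\mY_i\|_F^2=2$. The perturbation $\mY_N(s)=\bm\Omega\mX_N(s)$ has
$\|\mY_N\|_F^2=2\kappa^2$. Since $\cJ_i(\mY_i)=\cZ$, the Cauchy--Schwarz
inequality gives $\|\cJ_i^*\cZ\|_F\ge\|\cZ\|_F^2/\|\mY_i\|_F$. Hence
\[
\nu_{\max}\ge\sum_i\mu_i\frac{\|\cJ_i^*\cZ\|_F^2}{\|\cZ\|_F^2}
\ge\kappa^2\sum_{i<N}\mu_i+\mu_N .
\]
Dividing by $\min_i\mu_i$ gives at least $(N-1)\kappa^2+1$ in general, and
$N\kappa^2$ under \eqref{eq:steps}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
Let $\bm U_i\bm\Sigma_i\mV_i^\top$ be a compact SVD of the $i$th unfolding. By
\eqref{eq:gauge}, we can arrange $\mX^{\le i}=\bm U_i\bm\Sigma_i^{i/N}$ for all
$i\in[N-1]$. Then $\mG_i=\bm\Sigma_i^{2i/N}$ and $\mH_i=\bm\Sigma_i^{2-2i/N}$.
With unit step sizes, $\ol\nu_i\le\ol\sigma^{2-2/N}$ and
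$\ul\nu_i\ge\ul\sigma^{2-2/N}$. Lemma~\ref{lem:spec} gives the upper bound.

Every factorization of $\kappa\ve_1^{\otimes N}+\ve_2^{\otimes N}$ has
$\mX^{\le i}=(\ve_1^{\otimes i}\ \ \ve_2^{\otimes i})\,\mB_i$ for some
invertible $2\times2$ matrices $\mB_i$. The matrices $\mG_i$ and $\mH_i$ have
the same eigenvalues as
\[
\mP_i=\mB_i\mB_i^\top\qquad\text{and}\qquad
\mQ_i=\diag(\kappa,1)\,\mP_i^{-1}\diag(\kappa,1),
\]
respectively. The formula for a $2\times2$ inverse shows that
\begin{equation}\label{eq:PQ}
\mP_i(1,1)\,\mQ_i(1,1)=\kappa^2\,\mP_i(2,2)\,\mQ_i(2,2),\qquad i\in[N-1].
\end{equation}
Set $\mP_0=\mQ_N=\mI$ and $x_{i,c}=\mu_i\mP_{i-1}(c,c)\mQ_i(c,c)$ for $c=1,2$.
Testing $\cJ\cD\cJ^*$ on $\ve_1^{\otimes N}$ gives
$\nu_{\max}\ge\sum_ix_{i,1}$. Every mode has a zero slice, so
$\nu_{\min}\le\ul\nu_i\le x_{i,2}$ for each $i$. By the arithmetic--geometric
mean inequality and \eqref{eq:PQ},
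\[
\cK\ge N\Big(\prod_{i=1}^N\frac{x_{i,1}}{x_{i,2}}\Big)^{1/N}
=N\kappa^{2(N-1)/N}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:three} for Exact and Approximate Balance}
\label{app:three}

For $i\le n$, the unfolding $\cX_K^{\langle i\rangle}$ has $K+1$ nonzero rows.
They have disjoint supports and norms $\sqrt K,1,\dots,1$. For $i>n$ the same
holds for the columns. This gives the ranks and singular values. Mode $n+1$ has
a zero slice at the index $0$.

\paragraph{Exact balance}
Put $p=K^{-n/N}$ and $p'=K^{-n'/N}$. For $b\in[K]$, define
\begin{equation}\label{eq:explicit}
\begin{array}{lll}
i\le n: & \mX_i(0)=\sqrt{Kp}\;\ve_0\ve_0^\top,
& \mX_i(b)=\sqrt{p'}\;\ve_b\ve_b^\top,\\[2pt]
i=n+1: & \mX_i(0)=0,
& \mX_i(b)=\sqrt p\;\ve_0\ve_b^\top+\sqrt{p'}\;\ve_b\ve_0^\top,\\[2pt]
i\ge n+2: & \mX_i(0)=\sqrt{Kp'}\;\ve_0\ve_0^\top,
& \mX_i(b)=\sqrt p\;\ve_b\ve_b^\top .
\end{array}
\end{equation}
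The left basis vector is omitted for $i=1$, and the right one for $i=N$. These
factors represent $\cX_K$ because $K^np^N=K^{n'}p'^N=1$. They are balanced:
both terms in $\mDel_i$ equal $\diag(Kp,p',\dots,p')$ for $i\le n$, and
$\diag(Kp',p,\dots,p)$ for $i>n$. Moreover,
\[
\mG_n=\diag(Kp,p',\dots,p')^n,\qquad\mH_{n+1}=\diag(Kp',p,\dots,p)^{n'} .
\]
Thus \eqref{eq:key} gives
\[
\cK\ge(Kp/p')^n(Kp'/p)^{n'}=K^{N-1-(n'-n)^2/N},
\]
which proves (i).

\paragraph{Approximate balance}
Let $K=2$ and $N=2n+1\ge51$. Each factor in \eqref{eq:explicit} has squared
norm $\zeta=2^{3/2+1/(2N)}\in[1,2.848]$. Let $\{\mX_i\}$ be a factorization as
in (ii), and set $x=\max_i\|\mX_i\|_F^2$. By Lemma~\ref{lem:bal}, $x\ge\zeta$.
Since $\tr\mDel_i=\|\mX_i\|_F^2-\|\mX_{i+1}\|_F^2$, every factor has squared
norm at least $x-0.01$.

Let the $\mB_i$ transform $\{\mX_i\}$ into \eqref{eq:explicit}. By
\eqref{eq:crude} and \eqref{eq:dual}, both $\mG_i$ and its balanced counterpart
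$\mB_i^\top\mG_i\mB_i$ have their spectra in $[x^{-N},x^N]$. Hence
$\|\log(\mB_i\mB_i^\top)\|\le2N\log x$, and \eqref{eq:convex} gives
\[
N\zeta\ge N(x-0.01)-0.02N\log x .
\]
Using $\log x\le x/e$, we obtain $x\le2.858/(1-0.02/e)<2.88$.

The matrix $\mX^{\le n}$ has the same column space as
$\cX_2^{\langle n\rangle}$. Its only nonzero rows are therefore the three rows
$\mX_1(s)\cdots\mX_n(s)$, $s=0,1,2$. They form a square matrix, so the squared
norm of each is at least $\lambda_{\min}(\mG_n)$. Consequently
\[
\lambda_{\min}(\mG_n)\le\prod_{i\le n}
\Big(\prod_{s=0}^2\|\mX_i(s)\|_F^2\Big)^{1/3}\le(x/3)^n .
\]
The same bound holds for $\lambda_{\min}(\mH_{n+1})$. On the other hand,
$4=\|\cX_2\|_F^2\le x\|\mG_n\|\|\mH_{n+1}\|$, so $\|\mG_n\|\|\mH_{n+1}\|\ge1$.
Now \eqref{eq:key} gives $\cK\ge(3/2.88)^{2n}\ge1.04^{N-1}$. \qed

\section{Proof of Theorem~\ref{thm:flow} for Balanced Gradient Flow}
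\label{app:flow}

Let $N=2n+1$. For $p,q>0$ and $b=1,2$, consider the factors
\[
\begin{array}{lll}
i\ne n+1: & \mX_i(0)=\sqrt{2p}\;\ve_0\ve_0^\top,
& \mX_i(b)=\sqrt{p+q}\;\ve_b\ve_b^\top,\\[2pt]
i=n+1: & \mX_i(0)=\sqrt q\,(\ve_1\ve_1^\top+\ve_2\ve_2^\top),
& \mX_i(b)=\sqrt p\,(\ve_0\ve_b^\top+\ve_b\ve_0^\top),
\end{array}
\]
with the same convention at the two ends as before. They are balanced, and they
represent
\[
\cX=z\,\cX_2+y\sum_{b=1}^2\ve_b^{\otimes n}\otimes\ve_0\otimes\ve_b^{\otimes n},
\qquad z^2=2^np^{n+1}(p+q)^n,\quad y^2=(p+q)^{2n}q .
\]

\paragraph{Reduction to two variables}
The residual $\cX-\cX_2$ is supported on six index strings. Each is determined
by its first $n+1$ indices, and also by its last $n+1$ indices. It follows that
the columns of each $\mX^{\le i}$ have disjoint supports, as do the rows of
each $\mX^{\ge i+1}$. The derivative of $f$ with respect to $\mX_i(s)(u,v)$ is
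the inner product of the residual with
$\mX^{\le i-1}(:,u)\otimes\ve_s\otimes\mX^{\ge i+1}(v,:)$. It therefore
vanishes unless one of the six strings uses this entry. In particular, the
gradient vanishes at all zero entries of the factors.

For a nonzero entry $\xi$, we have
$\frac d{dt}\xi^2=-2\sum(\cX-\cX_2)(\bm s)\,\cX(\bm s)$, where the sum runs
over the strings $\bm s$ that use $\xi$. For the entries whose squares are $p$,
$q$, $2p$ and $p+q$, this equals, respectively,
\[
2z(1-z),\qquad-2y^2,\qquad4z(1-z),\qquad2z(1-z)-2y^2 .
\]
The flow thus stays in the family and reduces to
\[
\dot p=2z(1-z),\qquad\dot q=-2y^2=-2(p+q)^{2n}q .
\]

\paragraph{Initialization}
For each $q\ge0$ there is a unique $p>0$ with $z=1$, and it depends
continuously on $q$. Along this curve, $y$ takes all values in $[0,\infty)$. We
start from a point with $z=1$ and $2y^2=\rho^2$, so the initial error is $\rho$.

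\paragraph{Lower bound on the error}
The variable $q$ decreases and stays positive. Whenever $z=1$, we have
$\dot p=0$ and $\dot q<0$, so $\dot z<0$. Hence $z\le1$ at all times, and
$\dot p\ge0$. Also $2^np^N\le z^2\le1$, so $p\le2^{-1/3}<0.8$. In particular,
the solution is bounded and exists for all times. Using $\dot p\ge0$, we get
\[
\frac d{dt}\,y^{-2}
=-y^{-2}\Big(2n\frac{\dot p+\dot q}{p+q}+\frac{\dot q}q\Big)
\le\frac{4n}{p+q}+\frac2q\le\frac{2N}q .
\]
If $q\le0.1$, then $y^2\le(p+q)^N<0.9^N$. So, until $y^2$ first reaches
$0.9^N$, we have $q>0.1$ and $y^{-2}\le2\rho^{-2}+20Nt$. That cannot happen
while $2\rho^{-2}+20Nt<0.9^{-N}$. The theorem follows from
$\|\cX-\cX_2\|_F^2\ge2y^2$. \qed

\section{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Take the complete $K$-ary tree of depth $D$. Form a directed multigraph
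$\Gamma$ on its nodes, with a positive label $p$ on each arc, as follows. From
each child to its parent, draw one arc with $p=K$. From each parent to each of
its children, draw $K$ parallel arcs with $p=1$. At every node $x$, the
incoming and the outgoing labels have the same sum $\pi_x$. These sums and the
degrees are:
\[
\begin{array}{l|ccc}
 & \pi_x & \text{out-degree }d_x^+ & \text{in-degree }d_x^-\\\hline
\text{root} & K^2 & K^2 & K\\
\text{other non-leaf} & K^2+K & K^2+1 & 2K\\
\text{leaf} & K & 1 & K
\end{array}
\]
For $K\ge2$ we have $(K^2+1)/(2K)\ge K^{1/4}$. Thus $d_x^+/d_x^-\ge K^{1/4}$
unless $x$ is a leaf.

\paragraph{The tensor}
Let $T=\lfloor N/\tau\rfloor\ge2$. Put $t_j=j\tau$ for $0\le j<T$ and $t_T=N$,
so that $\tau\le t_j-t_{j-1}<2\tau$. Create a \emph{hub} $(x,j)$ at time $t_j$
for each node $x$ and each $0\le j\le T$. Merge all hubs with $j=0$ into a
single source, and all hubs with $j=T$ into a single sink. The other hubs are
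called interior.

For each $j\in[T]$ and each arc $x\to x'$ of $\Gamma$ with label $p$, join
$(x,j-1)$ to $(x',j)$ by a \emph{strand} of weight
\[
\omega=p/\pi_{x'}\quad\text{if }j<T,\qquad\omega=p\quad\text{if }j=T .
\]
A strand is a directed path with one edge per unit of time and with its own
internal vertices. Add one more strand, of weight $1$, directly from the source
to the sink. We write $\omega_\alpha$ and $\tau_\alpha$ for the weight and the
length of a strand $\alpha$.

Index mode $i$ by the edges from time $i-1$ to time $i$, together with one
unused index. Define the entry of $\cX^\star$ at a source-to-sink path to be
$\prod_\alpha\sqrt{\omega_\alpha}$, where the product runs over the strands of
the path. All other entries are zero. The unused indices give zero slices.

\paragraph{Ranks and singular values}
Consider any positive edge weights $w_e$ whose product along each
source-to-sink path equals $\prod_\alpha\omega_\alpha$. Then the slices
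\begin{equation}\label{eq:pathfactors}
\mX_i(e)=\sqrt{w_e}\;\ve_u\ve_v^\top,\qquad e=(u\to v),
\end{equation}
represent $\cX^\star$. By \eqref{eq:gram}, $\mG_i=\diag(g_v)$ and
$\mH_i=\diag(h_v)$, indexed by the vertices at time $i$. Here $g_v$ is the
total weight of the paths from the source to $v$, and $h_v$ is that of the
paths from $v$ to the sink. These numbers are positive. So the $i$th TT rank is
the number of vertices at time $i$, and the squared singular values are the
products $g_vh_v$.

The tree has at most $2K^D$ edges, so the ranks are at most
$2(K+1)K^D+1\le K^{D+3}$. To find the singular values, choose the $w_e$ to have
product $\omega_\alpha$ on each strand. Induction on $j$ then gives
$g_{(x,j)}=1$ and $h_{(x,j)}=\pi_x$ at the interior hubs. Thus $g_vh_v$ equals
$\pi_x$ at a hub, $p$ inside a strand with label $p$, and $1$ on the extra
strand. All these values lie in $[1,K^2+K]$, so $\kappa(\cX^\star)\le K+1$.

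\paragraph{The balanced factorization}
For factors of the form \eqref{eq:pathfactors}, $\mDel_i$ is diagonal, and its
entry at $v$ is the incoming minus the outgoing edge weight. Balancing is
therefore a diagonal scaling problem, as in classical matrix balancing
\citep{Osborne60}. For a function $\phi$ on the hubs that vanishes at the
source and the sink, give every edge of the strand $\alpha=(u\to v)$ the weight
\[
w_\alpha(\phi)=\big(\omega_\alpha e^{\phi(v)-\phi(u)}\big)^{1/\tau_\alpha}.
\]
These weights represent $\cX^\star$. They give $g_v=e^{\phi(v)}$ at the
interior hubs and $g_v=1$ on the extra strand. Let $\mathrm{In}_v(\phi)$ and
$\mathrm{Out}_v(\phi)$ be the sums of $w_\alpha(\phi)$ over the strands
entering and leaving $v$.

The function $\sum_\alpha\tau_\alpha w_\alpha(\phi)$ has bounded sublevel sets.
Indeed, on such a set all increments $\phi(v)-\phi(u)$ are bounded above, and
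every hub lies on a source-to-sink path. Let $\phi$ be a minimizer. The
first-order conditions are $\mathrm{In}_v(\phi)=\mathrm{Out}_v(\phi)$ at every
interior hub, so the corresponding factorization is balanced.

\paragraph{A comparison function}
Put $\ell=\log K$. For a node $x$ at depth $k\in\{0,\dots,D\}$, define
\[
\psi(x,j)=c_k\,t_j(N-t_j),\qquad
c_k=\frac\ell\tau\Big(\frac1{32}-\frac kD\Big).
\]
This function vanishes at the source and the sink. We claim that
\begin{equation}\label{eq:sub}
\mathrm{Out}_v(\psi)>\mathrm{In}_v(\psi)\qquad
\text{at every interior hub }v=(x,j).
\end{equation}
The other end of a strand at $v$ has depth $k\pm1$. Replacing $c_{k\pm1}$ by
$c_k$ at that end changes the increment of $\psi$ per unit length by at most
\[
\frac\ell{\tau D}\cdot\frac{N^2}4\cdot\frac1\tau\le\frac\ell{64}.
\]
Strands entering $v$ have $\omega_\alpha\le1$. Strands leaving $v$ have
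$\omega_\alpha\ge K^{-3}$, and hence
$\omega_\alpha^{1/\tau_\alpha}\ge e^{-\ell/16}$ because $\tau\ge48$. Therefore
\begin{align*}
\log w_\alpha(\psi)&\le c_k(N-t_j-t_{j-1})+\ell/64
&&\text{for strands entering }v,\\
\log w_\alpha(\psi)&\ge c_k(N-t_j-t_{j+1})-\ell/64-\ell/16
&&\text{for strands leaving }v .
\end{align*}
It follows that
\[
\log\frac{\mathrm{Out}_v(\psi)}{\mathrm{In}_v(\psi)}
\ge\log\frac{d_x^+}{d_x^-}-c_k(t_{j+1}-t_{j-1})-\frac{3\ell}{32},
\]
where $2\tau\le t_{j+1}-t_{j-1}\le3\tau$. If $x$ is not a leaf, the right-hand
side is at least $(\frac14-\frac3{32}-\frac3{32})\ell>0$. If $x$ is a leaf,
then $c_k=-31\ell/(32\tau)$, and it is at least
$(-1+\frac{31}{16}-\frac3{32})\ell>0$. This proves \eqref{eq:sub}.

\paragraph{Maximum principle}
Suppose that $\psi-\phi$ has a positive maximum. It is attained at an interior
hub $v$. Along strands leaving $v$, the increment of $\phi$ is then at least
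that of $\psi$. Along strands entering $v$, it is at most that of $\psi$. Hence
\[
\mathrm{Out}_v(\phi)\ge\mathrm{Out}_v(\psi)>\mathrm{In}_v(\psi)
\ge\mathrm{In}_v(\phi),
\]
which contradicts balance. Thus $\phi\ge\psi$.

Take $j=\lfloor T/2\rfloor$, so that $N/4\le t_j\le N/2$, and let $v$ be the
hub of the root at time $t_j$. The matrix $\mG_{t_j}$ has the eigenvalues
$e^{\phi(v)}$ and $1$. Therefore
\[
\log\cond(\mG_{t_j})\ge\psi(v)\ge\frac\ell{32\tau}\cdot\frac{3N^2}{16}
\ge\frac{N^2\log K}{200\tau}.\qedhere
\]
\end{proof}

\paragraph{Choice of parameters}
Let $\beta=\min\{r,\kappa\}\ge3$ and $K=\lfloor\beta\rfloor-1$. Then $K\ge2$
and $K\ge\sqrt\beta$. Theorem~\ref{thm:best} gives
$\log\cK_{\rm bal}\ge\log\kappa$, and Theorem~\ref{thm:three}(i) gives
$\log\cK_{\rm bal}\ge\frac N4\log\beta$. Together they prove the lower bound
when $r\le\kappa^{C_0}$, where $C_0=144^2+4$.

Now let $\kappa^{C_0}<r\le\kappa^{N^2}$, so that $\beta=\kappa$. Put
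$D=\lfloor\log_Kr\rfloor-3$. Then
\[
\max\big\{144^2,\tfrac12\log_\kappa r\big\}\le D\le2N^2 .
\]
The integer $\tau=\lceil70N/\sqrt D\,\rceil$ satisfies
$48\le\tau\le72N/\sqrt D\le N/2$ and $D\ge16N^2/\tau^2$.
Proposition~\ref{prop:tree} provides a tensor with ranks at most $r$ and
condition number at most $\kappa$. By \eqref{eq:key},
\[
\log\cK_{\rm bal}\ge\frac{N^2\log K}{200\tau}\gtrsim N\sqrt D\,\log\kappa
\gtrsim N\sqrt{\log r\log\kappa}.
\]
This completes the proof of the lower bound. \qed

\section{Proof of the Upper Bound in Theorem~\ref{thm:main}}\label{app:upper}

We use two facts about positive definite matrices and $\theta\in(0,1]$. First,
$\mY\mapsto\mY^\theta$ is operator monotone and operator concave
\citep[Chapter V]{Bhatia97}. Second, Jensen's operator inequality
\citep{Hansen03} gives
\begin{equation}\label{eq:jensen}
\sum_s\mV_s\mY^\theta\mV_s^\top\preceq\Big(\sum_s\mV_s\mY\mV_s^\top\Big)^\theta
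\qquad\text{whenever}\quad\sum_s\mV_s\mV_s^\top=\mI .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Fix $i\in[N-1]$. Balance gives $\mM_i=\sum_s\mX_{i+1}(s)\mX_{i+1}(s)^\top$.
Since $\mC_i\succeq\mI$, we also have
\begin{equation}\label{eq:alower}
a_i=\tr(\mC_i\mH_i^{-\theta})\ge\tr(\mH_i^{-\theta}).
\end{equation}

\paragraph{Upper bound on $a_{i+1}$}
Put $\mV_s=\mH_i^{-1/2}\mX_{i+1}(s)\mH_{i+1}^{1/2}$. By \eqref{eq:gram},
$\sum_s\mV_s\mV_s^\top=\mI$. Moreover,
\[
\mB:=\sum_s\mV_s\mH_{i+1}^{-1}\mV_s^\top=\mH_i^{-1/2}\mM_i\mH_i^{-1/2}.
\]
Using \eqref{eq:gram} for $\mG_{i+1}$ and then \eqref{eq:jensen}, we obtain
\[
a_{i+1}=\tr\Big(\mC_i\sum_s\mV_s\mH_{i+1}^{-\theta}\mV_s^\top\Big)
\le\tr(\mC_i\mB^\theta).
\]
For $\lambda>0$, let $\Phi$ be the derivative of $\mY\mapsto\mY^\theta$ at
$\mA=\lambda\mH_i^{-1}$. It satisfies $\Phi(\mA)=\theta\mA^\theta$ and
\[
\tr\Phi(\mB)=\theta\tr(\mA^{\theta-1}\mB)=\theta\lambda^{\theta-1}b_i .
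\]
Operator concavity gives
$\mB^\theta\preceq\mA^\theta+\Phi(\mB-\mA)=(1-\theta)\mA^\theta+\Phi(\mB)$.
Operator monotonicity gives $\Phi(\mB)\succeq0$, and therefore
$\tr(\mC_i\Phi(\mB))\le\kappa^2\tr\Phi(\mB)$. Hence
\[
a_{i+1}\le(1-\theta)\lambda^\theta a_i+\theta\lambda^{\theta-1}\kappa^2b_i .
\]
The choice $\lambda=\kappa^2b_i/a_i$ proves the first inequality.

\paragraph{Lower bound on $b_{i+1}$}
Write $\mX_{i+1}(s)$ in orthonormal eigenbases of $\mH_i$ and $\mH_{i+1}$, with
eigenvalues $h_u$ and $h'_v$ respectively. Put
$w_{uv}=\sum_s\mX_{i+1}(s)(u,v)^2$ and $w_u=\sum_vw_{uv}=\mM_i(u,u)>0$. The
diagonal of \eqref{eq:gram} reads $h_u=\sum_vw_{uv}h'_v$. By the convexity of
$x\mapsto x^{-\theta}$ and then of $x\mapsto x^{1+\theta}$,
\[
b_{i+1}=\sum_{u,v}w_{uv}(h'_v)^{-\theta}
\ge\sum_uw_u^{1+\theta}h_u^{-\theta}
\ge\frac{\big(\sum_uw_uh_u^{-\theta}\big)^{1+\theta}}
{\big(\sum_uh_u^{-\theta}\big)^\theta}
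\ge\frac{b_i^{1+\theta}}{a_i^\theta}.
\]
The last step uses \eqref{eq:alower}.
\end{proof}

\paragraph{Normalization}
Multiplying all factors by one constant preserves balance and $\cK$, so we may
assume $\ul\sigma=1$. Put $S=\|\cX^\star\|_F^2=\tr\mC_i$. Then
$r_i\le S\le r\kappa^2$ for all $i$. Let $\zeta$ be the common squared norm of
the balanced factors. The left-orthogonal factors have squared norms
$r_1,\dots,r_{N-1},S$. Rescale them to have equal norms without changing the
tensor. Lemma~\ref{lem:bal} and \eqref{eq:crude} then give
$S\le\zeta^N\le S\prod_{i<N}r_i$. Consequently
\begin{equation}\label{eq:zeta}
1\le\zeta\le S,\qquad\zeta^N\le r^N\kappa^2 .
\end{equation}
Suppose that $W\ge1$ bounds the norms of $\mG_i$, $\mH_i$ and their inverses
for all $i\in[N-1]$. Then Lemma~\ref{lem:spec} gives $\cK\le NW^4$ for equal
step sizes. It remains to find such a $W$.

\paragraph{The case $r\le\kappa$}
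By \eqref{eq:crude}, \eqref{eq:dual} and \eqref{eq:zeta}, we may take
$W=r^N\kappa^2$. This gives $\log\cK\lesssim N\log r+\log\kappa$.

\paragraph{The case $\kappa<r\le\kappa^{N^2}$}
Dividing the inequalities in \eqref{eq:moments} gives
$b_{i+1}/a_{i+1}\ge\kappa^{-2\theta}\,b_i/a_i$. At the right end,
$b_N/a_N=\zeta/S\le1$. Therefore $b_i/a_i\le\kappa^{2\theta(N-i)}$, and
\[
a_{i+1}\le a_i\,\kappa^{2\theta+2\theta^2(N-i)} .
\]
At the left end, $\|\mH_1^{-1}\|\le\|\mG_1\|\le\zeta$, so
$a_1\le S\zeta^\theta\le S^2\le r^6$. Together with \eqref{eq:alower}, this
yields
\[
\|\mH_i^{-1}\|^\theta\le a_i\le r^6\kappa^{2\theta N+\theta^2N^2},
\qquad i\in[N-1].
\]
Choose $\theta=N^{-1}\sqrt{\log r/\log\kappa}$, which lies in $(0,1]$. Then
\[
\log\|\mH_i^{-1}\|\le\frac{6\log r}\theta+(2N+\theta N^2)\log\kappa
\le9N\sqrt{\log r\log\kappa}.
\]
Reversing the order of the modes and transposing all slices preserves balance
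and exchanges the two families of Gram matrices. The same bound therefore holds
for $\|\mG_i^{-1}\|$. By \eqref{eq:dual}, we may take
$W=\kappa^2\exp(9N\sqrt{\log r\log\kappa})$, which completes the proof. \qed

\section{Proof of Corollary~\ref{cor:sensing} for Regularization and Sensing}
\label{app:sensing}

Let $\cS=\frac1m\cA^*\cA$. The range of $\cJ$ consists of tensors with TT ranks
at most $2\ol r$, so
\[
(1-\delta)\cJ^*\cJ\preceq\cJ^*\cS\cJ\preceq(1+\delta)\cJ^*\cJ .
\]
For $\gamma=0$, the middle operator is $\nabla^2F$. The first claim follows
from the monotonicity of eigenvalues.

At a balanced factorization, the regularizer attains its minimum and adds a
positive semidefinite term to the Hessian. Hence $\nu_{\max}$ is at least
$1-\delta$ times its value for $f$, and $\ker\nabla^2F\subseteq\ker\cJ$.

Suppose that mode $i$ has a zero slice, and take the eigenvector with
eigenvalue $\ul\nu_i$ from the proof of Lemma~\ref{lem:spec}. It is orthogonal
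to the kernel of $\cJ\cD^{1/2}$, and hence to the kernel of
$\cD^{1/2}\nabla^2F\,\cD^{1/2}$. It perturbs only a zero slice of $\mX_i$, so it
changes the $\mDel_j$ only to second order. The regularizer therefore
contributes nothing to its Rayleigh quotient, and
$\nu_{\min}\le(1+\delta)\ul\nu_i$.

Each of the stated lower bounds estimates $\nu_{\min}$ only through a zero
slice, so each loses at most the factor $\chi$. The bound on $\eta$ follows from
Lemma~\ref{lem:rate} and Theorem~\ref{thm:three}(i). \qed

\end{document}
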